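\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\law}{\overset{\mathcal{L}}{=}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}
\title{The local structure of anisotropic textures:\\ unruled tangent fields and realizable anisotropies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We zoom in on an arbitrary continuous random field on $\R^d$ by linear maps that may depend in any way on the point and on the scale. A limit field is called unruled if the lines on which it is constant do not cover $\R^d$. We prove that, at almost every point, every unruled limit is operator scaling and has stationary increments for a nilpotent group law on $\R^d$. This law is the usual addition unless an eigenvalue of the exponent is a sum of two eigenvalues, and every positively graded group occurs. We then characterize the measurable matrix fields $E(x)$, with eigenvalues of real part larger than $1$, for which some random field has unruled limits under the zooms $r^{E(x)}$ almost everywhere. No commutation is assumed. For smooth $E$ the criterion is a first order differential condition. In the plane, with smooth eigenvectors and eigenvalues $1<\lambda_1\le\lambda_2$, it says that the curves following the smoothest direction must be straight wherever $\lambda_2>2\lambda_1$.
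\end{abstract}

\section{Introduction and motivations}
Fibrous tissues, sedimentary layers and fracture surfaces produce images whose roughness depends on the direction. The standard models for such textures are the operator scaling random fields (OSRF) of~\cite{BMS}. These are the fields with stationary increments for which $X(a^{E_0}\cdot)$ has the law of $a^{H_0}X$. For planar Gaussian fields of this type, Clausel and Vedel~\cite{CV} showed that the true anisotropy maximizes the critical exponent in anisotropic Besov spaces, even against matrices that do not commute with it. This principle underlies the estimators of~\cite{RCVJA}.

In a real image the preferred directions turn. The model can then hold only locally, with an exponent $E(x)$ whose values at different points do not commute. This raises two questions. If an anisotropic zoom on a texture has a limit, must this limit be an OSRF? And which maps $x\mapsto E(x)$ are the local anisotropy of some texture?

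For isotropic zooms, Falconer~\cite{F} answered the first question: at almost every point, a unique tangent field is self-similar with stationary increments. Shen, Stoev and Hsing~\cite{SSH} extended this to higher order increments and general normalizations of the values, but the variable is still dilated by scalars. The oriented models of~\cite{PCPC} also use isotropic zooms. On the second question, Bierm\'e, Lacaux and Scheffler~\cite{BLS} constructed Gaussian and stable fields that are tangent at every point to an OSRF, when $E$ is locally Lipschitz and its nearby values commute. We know of no earlier necessary and sufficient condition.

We answer both questions, almost everywhere, for limits satisfying a weak nondegeneracy condition that we call being unruled. In the plane, it only means that the limit really depends on two variables. The first answer is negative in general: the local models are operator scaling fields on \emph{nilpotent groups}, and they must be OSRFs when the eigenvalues have no resonance (Theorem~\ref{t:structure}). For the second question, in the usual range of exponents, we give a criterion for measurable $E$ (Theorem~\ref{t:measurable}) and make it explicit for smooth $E$ (Theorem~\ref{t:smooth}).

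Like Falconer, we use the principle of Preiss~\cite{P} that translates of tangents are tangents. Le Donne~\cite{LD} used it to show that unique tangents of doubling metric measure spaces are homogeneous. That principle rests on the Lebesgue density theorem, which fails for ellipsoids with variable axes because of Nikodym sets~\cite{dG}. In the theory of function spaces with variable anisotropy one therefore \emph{assumes} that intersecting ellipsoids have comparable shapes~\cite{DPW}. Our main observation is that unruled limits \emph{force} this comparability on countably many pieces of the domain.

Section~\ref{s:model} defines tangent fields and Section~\ref{s:groups} describes the relevant group laws. The results are stated in Section~\ref{s:main} and proved in Sections~\ref{s:p1}--\ref{s:p3}.

Throughout, $\mathcal E^+$ (resp.\ $\mathcal E^{>1}$) is the set of real $d\times d$ matrices whose eigenvalues have real part $>0$ (resp.\ $>1$). We write $B_R$ for the closed ball of radius $R$ centered at $0$, $|K|$ for Lebesgue measure and $|K|^*$ for outer measure. A \emph{field} is a random element of $C(\R^d,\R)$, with the topology of locally uniform convergence. Convergence in law is denoted by $\Rightarrow$, and $\mathsf d$ is a metric for it on the separable space of laws. Smooth means $C^\infty$.

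\section{Presentation of the studied model}\label{s:model}
\begin{definition}
A field $Y$ is a \emph{tangent} of the field $X$ at $x$ if there are invertible matrices $A_r$, tending to $0$ as $r\to0$, such that
\begin{equation}\label{e:tangent}
\frac{X(x+A_r\,\cdot)-X(x)}{r}\Rightarrow Y\qquad(r\to0).
\end{equation}
\end{definition}
The parameter $r$ is the amplitude of the increments. For an OSRF one takes $A_r=r^E$ with $E=E_0/H_0$, and the standing assumption $H_0<\min\mathrm{Re}\,\mathrm{Sp}(E_0)$ of~\cite{BMS,CV} reads $E\in\mathcal E^{>1}$. We assume no moments for $X$, and no measurability of $A_r$ in $x$ or $r$.

\begin{definition}
A point $u$ is \emph{free} for $Y$ if there is no line through $u$ on which $Y$ is almost surely constant. The field $Y$ is \emph{unruled} if it has at least one free point.
\end{definition}
A limit of lines of constancy is a line of constancy, so the free points form an open set. In the plane, two crossing lines of constancy together meet every line. Hence a planar field fails to be unruled only when it is a function of one fixed linear form.

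\begin{definition}\label{d:real}
Let $U\subset\R^d$ be open. A field $X$ \emph{realizes} a map $E:U\to\mathcal E^+$ if, for almost every $x\in U$, (\ref{e:tangent}) holds with $A_r=r^{E(x)}$ and an unruled limit $Y_x$.
\end{definition}
In that case $Y_x(a^{E(x)}\cdot)\law aY_x$ for all $a>0$. Moreover, $E(x)$ is a pointwise optimal anisotropy in the spirit of~\cite{CV}; see Remark~\ref{r:opt}.

\section{Anisotropic concepts of stationarity}\label{s:groups}
\begin{definition}
Let $E\in\mathcal E^+$. An \emph{$E$-product} is a linear map $a\mapsto L_a$ from $\R^d$ to $d\times d$ matrices such that, for all $a,b$,
\begin{equation}\label{e:product}
[L_a,L_b]=L_{L_ab-L_ba},\qquad [E,L_a]=L_{Ea}.
\end{equation}
\end{definition}
In algebraic terms, $(a,b)\mapsto L_ab$ is a left-symmetric product for which $E$ is a derivation; see~\cite{B}. Let us recall how it defines a group law.

By the second identity, the product of generalized eigenvectors of $E$ for $\lambda$ and $\mu$ is zero or a generalized eigenvector for $\lambda+\mu$. Write $\R^d=\bigoplus V_\lambda$ according to the real parts $\lambda$ of the eigenvalues. Then
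\begin{equation}\label{e:graded}
L_aV_\mu\subset V_{\lambda+\mu}\qquad(a\in V_\lambda).
\end{equation}
Hence the matrices $\xi_a=\left(\begin{smallmatrix}L_a&a\\0&0\end{smallmatrix}\right)$ form a Lie algebra which is strictly triangular in a suitable basis. Their exponentials form a nilpotent group of affine maps of $\R^d$. The $V_\lambda$ component of $\exp(\xi_a)(0)=a+\frac12L_aa+\cdots$ is that of $a$ plus a polynomial in the lower components. So $a\mapsto\exp(\xi_a)(0)$ is a bijection with polynomial inverse, and exactly one element of the group sends $0$ to a given $u$. We write this element as
\[
v\longmapsto u*v=u+N(u)v .
\]
Then $(\R^d,*)$ is a nilpotent group and the maps $r^E$ are automorphisms of it. The matrix $N(u)$ is unipotent, $N$ and $N^{-1}$ are polynomial, $N(0)=I$, and $\partial_aN(0)=L_a$. Lebesgue measure is left invariant.

The zero product gives the usual addition. Here are three other examples.
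\begin{itemize}
\item For $E=\mathrm{diag}(\lambda,2\lambda)$ and $L_ab=\kappa a_1b_1e_2$, one gets $u*v=u+v+\kappa u_1v_1e_2$. The map $u\mapsto(u_1,u_2-\kappa u_1^2/2)$ is an isomorphism onto $(\R^2,+)$ commuting with $r^E$. By~(\ref{e:graded}), these are the only nonzero products in the plane, up to a change of basis.
\item For $E=\mathrm{diag}(\lambda,\mu,\lambda+\mu)$ and $L_ab=a_1b_2e_3$, one gets the Heisenberg group.
\item Let $[\cdot,\cdot]$ be any Lie bracket on $\R^d$ with a derivation $E\in\mathcal E^+$. Then $L_ab=[E^{-1}a,b]$ is an $E$-product, and $c\mapsto\xi_{Ec}$ is a Lie algebra isomorphism. This classical construction (see~\cite{B}) yields every positively graded group, and we may rescale $E$ to lie in $\mathcal E^{>1}$.
\end{itemize}

\section{Statement of the main results}\label{s:main}
\begin{theorem}\label{t:structure}
Let $X$ be a continuous random field on $\R^d$. For almost every $x$, every unruled tangent $Y$ of $X$ at $x$ has the following properties.
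\begin{enumerate}
\item[(i)] There is $E\in\mathcal E^+$ such that $Y(a^E\cdot)\law aY$ for all $a>0$.
\item[(ii)] For each such $E$ there is a unique $E$-product whose group law satisfies
\[
Y(u*\cdot)-Y(u)\law Y\qquad\text{for all }u\in\R^d .
\]
\item[(iii)] Every other unruled tangent at $x$ has the law of $Y\circ M$ for some invertible matrix $M$.
\end{enumerate}
Conversely, for every $E\in\mathcal E^{>1}$ and every $E$-product, there is an unruled centered Gaussian field which satisfies the identities in (i) and (ii) and is its own tangent at every point.
\end{theorem}

The description of products in Section~\ref{s:groups} gives the following at once.
\begin{corollary}
Let $x$, $Y$ and $E$ be as in Theorem~\ref{t:structure}. If no eigenvalue of $E$ is the sum of two (possibly equal) eigenvalues, then $Y$ is an OSRF. If $d=2$, then either $Y$ is an OSRF or, in a suitable basis, $E=\mathrm{diag}(\lambda,2\lambda)$ and $Y(u)=Z(u_1,u_2-\kappa u_1^2/2)$ for some $\kappa\neq0$ and some OSRF $Z$.
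\end{corollary}

Three comments are in order.
\begin{itemize}
\item By (ii), all points are free for $Y$. The planar fractional Brownian sheet is unruled but vanishes on the axes. It can therefore be a tangent only on a null set, whatever the zoom.
\item The word ``unruled'' cannot be removed. Take $X(x)=|x|^2$ on $\R^2$ and, for $x\ne0$, $A_ru=r^{1/2}u_1x^\perp/|x|+r^2u_2x$. The tangent is $u_1^2$. It is minimal at $0$ and not constant, so the identity in (ii) fails for every group law.
\item Noncommutative models are not deformed OSRFs. For the Gaussian fields constructed below, $\|Y(u)-Y(v)\|_{L^2}$ is a left invariant distance inducing the usual topology. Two connected nilpotent Lie groups that are isometric for such distances are isomorphic~\cite[Theorem~1.2]{KLD}. So if $*$ is not commutative, there is no homeomorphism $\Phi$ of $\R^d$ for which $Y\circ\Phi$ has stationary increments.
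\end{itemize}

We turn to the second question. Given matrices $A_r(y)$, set
\begin{equation}\label{e:M}
M_{x,r}(u)=A_r(x)^{-1}A_r\big(x+A_r(x)u\big).
\end{equation}
The matrix $M_{x,r}M_{x,r}^T$ describes the ellipsoids of the neighbors of $x$, as seen in the zoom at $x$.

\begin{theorem}\label{t:measurable}
For a Borel map $E:U\to\mathcal E^{>1}$ the following are equivalent.
\begin{enumerate}
\item[(a)] Some continuous random field realizes $E$.
\item[(b)] Some continuous centered Gaussian field realizes $E$.
\item[(c)] There is a Borel map $P:U\to GL_d(\R)$ with the following property. For $A_r(y)=r^{E(y)}P(y)$ and almost every $x$, the function $M_{x,r}M_{x,r}^T$ converges locally in measure, as $r\to0$, to a continuous function $S_x$ with positive definite values.
\end{enumerate}
\end{theorem}
If $E$ is locally H\"older and its nearby values commute, then (c) holds with $P=I$, since $M_{x,r}\to I$. For smooth maps, (c) can be decided completely. Define
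\[
T_r(x)[a]=r^{-E(x)}\,(\partial_hE)(x)\,r^{E(x)},\qquad
\Gamma_r(x)[a]=r^{-E(x)}\,\big(\partial_h\,r^{E(\cdot)}\big)(x),\qquad\text{where }h=r^{E(x)}a .
\]

\begin{theorem}\label{t:smooth}
A smooth map $E:U\to\mathcal E^{>1}$ is realizable if and only if, for almost every $x$, $T_r(x)$ has a finite limit as $r\to0$. In that case, for every field realizing $E$, the $E(x)$-product of $Y_x$ is $L_a=\lim_{r\to0}\Gamma_r(x)[a]$ at almost every $x$.
\end{theorem}

\begin{corollary}\label{c:frame}
Suppose that $E(x)$ has a smooth basis of eigenvectors $e_i(x)$, with smooth eigenvalues $\lambda_i(x)>1$. Write $\partial_{e_i}e_j=\sum_kc_{ij}^ke_k$. Then $E$ is realizable if and only if, for all $i,j,k$,
\[
c_{ij}^k=0\quad\text{wherever}\quad\lambda_k>\lambda_i+\lambda_j .
\]
In that case $L_{e_i}e_j=\sum_{k:\,\lambda_k=\lambda_i+\lambda_j}c_{ij}^ke_k$ almost everywhere.
\end{corollary}

In the plane, take $\lambda_1\le\lambda_2$, $|e_1|=1$ and $\det(e_1,e_2)=1$. Then $\kappa=c_{11}^2$ is the curvature of the integral curves of the smoothest direction $e_1$, and there are three regimes.
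\begin{itemize}
\item Where $\lambda_2<2\lambda_1$, the directions are arbitrary and almost all tangents are OSRFs.
\item Where $\lambda_2=2\lambda_1$, the directions are arbitrary and almost all tangents have the form $Z(u_1,u_2-\kappa u_1^2/2)$, with $Z$ an OSRF. The curvature survives the zoom.
\item Where $\lambda_2>2\lambda_1$, the integral curves must be straight.
\end{itemize}
In $\R^3$, one needs $\lambda_3\le\lambda_1+\lambda_2$ wherever the bracket of the vector fields $e_1$ and $e_2$ leaves their span. For $e_1=\partial_1$, $e_2=\partial_2+x_1\partial_3$, $e_3=\partial_3$ this is also sufficient. In the case of equality, the tangents of \emph{every} realization then live on the Heisenberg group, almost everywhere. This parallels the nilpotent approximation of sub-Riemannian geometry~\cite{M}.

\section{Proof of Theorem~\ref{t:structure}}\label{s:p1}
We often use the following consequence of the continuous mapping theorem. If $Z_n\Rightarrow Y$, $u_n\to u$ and $M_n\to M$, then $Z_n(u_n+M_n\cdot)-Z_n(u_n)\Rightarrow Y(u+M\cdot)-Y(u)$. Our first lemma is a form of convergence of types.

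\begin{lemma}\label{l:types}
Let $Z_n\Rightarrow Y$ and $u_n\to u$, where $u$ is free for $Y$. Let $M_n$ be matrices and $Z'_n=Z_n(u_n+M_n\cdot)-Z_n(u_n)$. If $(Z'_n)$ is tight, then $(M_n)$ is bounded. If $Z'_n\Rightarrow Y'$ with $Y'$ unruled, then every limit point $M$ of $(M_n)$ is invertible and $Y'\law Y(u+M\cdot)-Y(u)$.
\end{lemma}
\begin{proof}
If $(M_n)$ is unbounded, then along a subsequence there are $v_n\to0$ with $M_nv_n\to w\ne0$. Fix $t\in\R$. Since $Z_n'(0)=0$, tightness gives $Z'_n(tv_n)\to0$ in probability. But $Z_n'(tv_n)$ converges in law to $Y(u+tw)-Y(u)$. So $Y$ is almost surely constant on $u+\R w$, a contradiction. The identity in law follows by taking limits. If $Mw=0$ with $w\neq 0$, it shows that $Y'$ is constant on every line of direction $w$, which is excluded.
\end{proof}

The next lemma is the usual Vitali argument, in the form that we need. The ball $B$ does not have to contain $0$, and $K$ does not have to be measurable.

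\begin{lemma}\label{l:vitali}
Let $B$ be a closed ball and $K\subset\tilde K$, with $\tilde K$ bounded and measurable. For $x\in K$ and $0<r\le r_0$, let $A_r(x)$ be invertible, with $A_r(x)\to0$ as $r\to0$. Put $\cB_r(x)=x+A_r(x)B$. Assume that, for some $C$,
\begin{equation}\label{e:engulf}
r'\le2r\ \text{ and }\ \cB_r(x)\cap\cB_{r'}(y)\ne\emptyset\quad\Longrightarrow\quad\|A_r(x)^{-1}A_{r'}(y)\|\le C .
\end{equation}
Then $|\cB_r(x)\setminus\tilde K|/|\cB_r(x)|\to0$ for all $x\in K$ outside a null set.
\end{lemma}
\begin{proof}
Let $F$ be the set of $x\in K$ where the upper limit exceeds $\eta>0$. Take an open set $O\supset\tilde K$ with $|O\setminus\tilde K|<\delta$. For $x\in F$ choose $r(x)$ such that $\cB(x)=\cB_{r(x)}(x)$ lies in $O$ and $|\cB(x)\setminus\tilde K|>\eta|\cB(x)|$.

For $k=0,1,\dots$, select a maximal family of sets $\cB(x)$ with $2^{-k-1}r_0<r(x)\le2^{-k}r_0$ that are disjoint from each other and from those already selected. We obtain countably many disjoint sets $\cB(x_i)$. For each $y\in F$, the set $\cB(y)$ meets some $\cB(x_i)$ with $r(y)\le2r(x_i)$. By~(\ref{e:engulf}), $y\in x_i+A_{r(x_i)}(x_i)B_R$ with $R=(1+C)\max_{b\in B}|b|$. Thus $|F|^*\le C'\sum_i|\cB(x_i)|\le C'\delta/\eta$, where $C'=|B_R|/|B|$. Let $\delta\to0$.
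\end{proof}

Now let $\Sigma\subset\R^d$ be any set. Suppose that for each $x\in\Sigma$ we have chosen invertible matrices $A_r(x)\to0$ and an unruled field $Y_x$ such that
\[
Z_{x,r}:=r^{-1}\big(X(x+A_r(x)\,\cdot)-X(x)\big)\Rightarrow Y_x .
\]
If $y=x+A_r(x)u$ belongs to $\Sigma$, then
\begin{equation}\label{e:shift}
Z_{y,r}=Z_{x,r}\big(u+M_{x,r}(u)\,\cdot\big)-Z_{x,r}(u).
\end{equation}

\begin{lemma}\label{l:key}
All $x\in\Sigma$ outside a null set have the following property. Let $\varepsilon>0$, and let $B$ be a closed ball, with rational center and radius, whose points are free for $Y_x$. Then, as $r\to0$,
\[
\big|\{u\in B:\ y=x+A_r(x)u\in\Sigma\ \text{ and }\ \mathsf d(Z_{y,r},Y_x)<\varepsilon\}\big|^*\longrightarrow|B| .
\]
\end{lemma}
\begin{proof}
It suffices to treat one ball $B$ and one $\varepsilon$. Let $\mathcal M$ be the set of laws of fields for which all points of $B$ are free. We claim that each $Y\in\mathcal M$ has an open neighborhood $\mathcal O$ in the space of all laws, and a constant $C$, such that~(\ref{e:engulf}) holds whenever the laws of $Z_{x,r}$ and $Z_{y,r'}$ lie in $\mathcal O$.

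Otherwise there are sequences $Z_n=Z_{x_n,r_n}\Rightarrow Y$ and $\tilde Z_n=Z_{y_n,r'_n}\Rightarrow Y$ with $r_n'\le2r_n$, and points $u_n,\tilde u_n\in B$, such that
\[
x_n+A_{r_n}(x_n)u_n=y_n+A_{r'_n}(y_n)\tilde u_n
\]
while $M_n=A_{r_n}(x_n)^{-1}A_{r_n'}(y_n)$ tends to infinity. We may assume that $u_n$, $\tilde u_n$ and $r_n'/r_n$ converge. Writing the same increment of $X$ in the two zooms gives
\[
Z_n(u_n+M_n\cdot)-Z_n(u_n)=\frac{r'_n}{r_n}\big(\tilde Z_n(\tilde u_n+\cdot)-\tilde Z_n(\tilde u_n)\big).
\]
The right side is tight. This contradicts Lemma~\ref{l:types} and proves the claim.

Shrink each $\mathcal O$ to have diameter less than $\varepsilon$. By separability, countably many of these sets cover $\mathcal M$. For each of them and each integer $m$, let $K$ be the set of $x\in\Sigma\cap B_m$ such that the law of $Z_{x,r}$ lies in $\mathcal O$ for all $r\le1/m$. Let $\tilde K$ be a bounded measurable hull of $K$, so that $|\cB\cap K|^*=|\cB\cap\tilde K|$ for measurable $\cB$. Lemma~\ref{l:vitali} gives $|\cB_r(x)\cap K|^*/|\cB_r(x)|\to1$ for $x\in K$ outside a null set.

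Every $x\in\Sigma$ with $Y_x\in\mathcal M$ belongs to one of these countably many sets $K$, with $Y_x\in\mathcal O$. Then $\mathsf d(Z_{y,r},Y_x)<\varepsilon$ for all $y\in K$ and $r\le1/m$, and the lemma follows.
\end{proof}

Fix $x\in\Sigma$ outside this null set and write $Y=Y_x$. We prove (i) and (ii) for $Y$. This is enough: taking for $\Sigma$ the set of points where some unruled tangent violates (i) or (ii), and choosing that tangent, we find that $\Sigma$ is null.

Let $G$ be the set of invertible affine maps $g$ such that $Y\circ g-Y(g(0))\law Y$. Since $Y(0)=0$, this is a closed subgroup of the affine group, hence a Lie group. It permutes the lines of constancy of $Y$, and so it preserves the set of free points.

\medskip\noindent{\bf Step 1: the orbit of $0$ is open.}
Let $B$ be a rational ball of free points and let $u\in B$. By Lemma~\ref{l:key} there are $r_n\to0$ and $u_n\to u$ such that $y_n=x+A_{r_n}(x)u_n\in\Sigma$ and $Z_{y_n,r_n}\Rightarrow Y$. By~(\ref{e:shift}) and Lemma~\ref{l:types}, some $g\in G$ sends $0$ to $u$. Thus the orbit of $0$ contains $B$. It is therefore open, and $0$ is free.

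\medskip\noindent{\bf Step 2: operator scaling.}
We follow the classical argument for operator limit laws~\cite{S,DMP}. For $s>0$,
\[
Z_{x,r}\big(A_r(x)^{-1}A_{sr}(x)\,\cdot\big)=sZ_{x,sr}\Rightarrow sY .
\]
By Lemma~\ref{l:types} at the free point $0$, the closed subgroup $\{(M,s):Y\circ M\law sY\}$ of $GL_d(\R)\times(0,\infty)$ projects onto $(0,\infty)$. It has countably many components, so its Lie algebra contains an element $(E,1)$. This means that $Y(s^E\cdot)\law sY$ for all $s>0$.

Suppose that $E$ has an eigenvalue of real part $\le0$. Then $s^Ew$ stays bounded as $s\to\infty$ for some $w\ne0$. For each $t$ the variables $sY(tw)\law Y(ts^Ew)$ are then tight, so $Y(tw)=0$. This is impossible since $0$ is free. Hence $E\in\mathcal E^+$, which proves (i).

Now let $E$ be any matrix as in (i). The maps $s^E$ normalize $G$, so they preserve the orbit of $0$. This orbit is a neighborhood of $0$, hence equals $\R^d$. In particular all points are free.

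\medskip\noindent{\bf Step 3: the group law.}
The stabilizer $G_0=G\cap GL_d(\R)$ is compact, by Lemma~\ref{l:types} with $Z_n=Y$ and $u_n=0$. Write the elements of the Lie algebra $\mathfrak g$ of $G$ as pairs $(L,a)$, consisting of a linear part and a translation part. As $G$ is transitive, $\pi(L,a)=a$ maps $\mathfrak g$ onto $\R^d$. Its kernel is the Lie algebra $\mathfrak g_0$ of $G_0$.

Conjugation by $s^E$ is generated by the derivation $\delta(L,a)=([E,L],Ea)$ of $\mathfrak g$. On $\mathfrak g_0$ this conjugation preserves the form $-\Tr(L^2)$, which is positive definite because $G_0$ is compact. So $\delta$ has purely imaginary spectrum on $\mathfrak g_0$. On $\mathfrak g/\mathfrak g_0=\R^d$ it acts as $E$. Therefore $\mathfrak g=\mathfrak g_0\oplus\mathfrak n$, where $\mathfrak n$ is the spectral subspace of $\delta$ for the eigenvalues of positive real part.

Since $\delta$ is a derivation, $\mathfrak n$ is a subalgebra. Since $\pi$ maps it bijectively onto $\R^d$, we have $\mathfrak n=\{(L_a,a):a\in\R^d\}$ with $L_a$ linear in $a$. Stability of $\mathfrak n$ under brackets and under $\delta$ is exactly~(\ref{e:product}). The inclusion $\exp\mathfrak n\subset G$ is the identity in (ii). Any other $E$-product satisfying this identity gives a $d$-dimensional subalgebra of $\mathfrak g$ on which $\delta$ acts as $E$, and this subalgebra must be $\mathfrak n$. This proves (ii).

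For (iii), let $A_r$ and $A'_r$ give unruled tangents $Y$ and $Y'$ at a point where (i) and (ii) hold. Then $0$ is free for $Y$, and Lemma~\ref{l:types} applies to the matrices $A_r^{-1}A'_r$.

\medskip\noindent{\bf Step 4: the converse.}
We fix some tools that will also serve in Section~\ref{s:p2}. Let $\psi$ be a smooth radial function, supported in $B_1$, which attains its maximum only at $0$. Let $W$ be a white noise on $\R^d\times(0,\infty)$. For $1<\gamma\le\Lambda$, splitting the integral at $h^{1/\Lambda}$ and at $1$ gives
\begin{equation}\label{e:int}
\int_0^\infty t\,\min\big\{1,\ h^2\max(t^{-2\gamma},t^{-2\Lambda})\big\}\,dt\le C_R\,h^{2/\Lambda}\qquad(0\le h\le R).
\end{equation}

Given $E\in\mathcal E^{>1}$ and an $E$-product, let $z^{-1}$ denote the inverse for $*$ and set
\[
Y(u)=\iint s^{(1-\Tr E)/2}\Big[\psi\big(s^{-E}(z^{-1}*u)\big)-\psi\big(s^{-E}z^{-1}\big)\Big]W(dz\,ds).
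\]
By left invariance of Lebesgue measure, $\EE|Y(u)-Y(v)|^2=\sigma^2(u^{-1}*v)$, where
\[
\sigma^2(h)=\int_0^\infty sJ(s^{-E}h)\,ds,\qquad J(h)=\int|\psi(z^{-1}*h)-\psi(z^{-1})|^2dz .
\]
We have $0<J(h)\le C\min(1,|h|^2)$ for $h\ne0$. Take $\gamma>1$ strictly below and $\Lambda$ strictly above the real parts of the eigenvalues of $E$. By~(\ref{e:int}) and Kolmogorov's criterion, $Y$ is well defined and has a continuous version. It is unruled since $\sigma(h)>0$ for $h\neq0$. Its variogram is left invariant and $\sigma(a^Eh)=a\sigma(h)$, which gives both identities in law. Finally, with $X=Y$ and $A_r=N(x)r^E$, the left side of~(\ref{e:tangent}) has exactly the law of $Y$. \qed

\begin{remark}\label{r:opt}
Let $X$ realize $E$, and let $x$ be a point where $0$ is free for $Y_x$; almost every point is such. Let $D\in\mathcal E^+$ have trace $d$, let $\alpha>0$, and suppose that
\[
\rho^{-\alpha}\sup_{|v|\le1}|X(x+\rho^Dv)-X(x)|\to0\quad\text{in probability as }\rho\to0 .
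\]
The first part of the proof of Lemma~\ref{l:types} only uses values near $0$, so it shows that $\rho^{-\alpha E(x)}\rho^D$ is bounded. Taking determinants gives $\alpha\le H(x):=d/\Tr E(x)$. For $D=H(x)E(x)$, every $\alpha<H(x)$ is admissible. Thus $E(x)$, once normalized, maximizes the pointwise regularity in probability among all anisotropies.
\end{remark}

\section{Proof of Theorem~\ref{t:measurable}}\label{s:p2}
The implication (b)$\Rightarrow$(a) is trivial. For (a)$\Rightarrow$(c) we need one more consequence of Lemma~\ref{l:key}.

\begin{lemma}\label{l:M}
Suppose that $A_r(y)$ is Borel in $y$ and gives an unruled tangent $Y_y$ at almost every $y\in U$. Then, for almost every $x\in U$,
\[
\mathrm{dist}\big(N(u)^{-1}M_{x,r}(u),\,G_0\big)\to0\quad\text{locally in measure in }u,
\]
where $N$ and $G_0$ are associated with $Y_x$ (and any exponent of it) as in Step 3.
\end{lemma}
\begin{proof}
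Take $x$ outside the null set of Lemma~\ref{l:key}. All points are free for $Y_x$. Fix an integer $R$ and $\eta>0$. There is $\varepsilon>0$ such that the distance above is less than $\eta$ whenever $r<\varepsilon$, $u\in B_R$ and $\mathsf d(Z_{y,r},Y_x)<\varepsilon$, where $y=x+A_r(x)u$. Otherwise~(\ref{e:shift}) and Lemma~\ref{l:types} would give an element $v\mapsto u+Mv$ of $G$ with $N(u)^{-1}M\notin G_0$. This is impossible, because $v\mapsto u+N(u)v$ also belongs to $G$. The set of $u\in B_R$ where the distance is less than $\eta$ is measurable, and by Lemma~\ref{l:key} its measure tends to $|B_R|$.
\end{proof}

\noindent{\bf Proof of (a)$\Rightarrow$(c).}
On a Borel set of full measure, the law of $Y_x$ is a pointwise limit of Borel functions of $x$, and $0$ is free for $Y_x$. On this set put
\[
\varphi_x(u)=\EE\min\Big(1,\sup_{|t|\le1}|Y_x(tu)|\Big).
\]
This function is continuous, vanishes at $0$ and is invariant under $G_0$. Its lower limit at infinity is positive: if $|u_n|\to\infty$, $\varphi_x(u_n)\to0$ and $u_n/|u_n|\to w$, then $Y_x$ vanishes on $\R w$.

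Let $m$ be the least positive integer for which $\Omega_x=\{\varphi_x<1/m\}$ is bounded. Set $P(x)=(\int_{\Omega_x}uu^Tdu)^{1/2}$, and $P=I$ on the remaining null set. The map $P$ is Borel. Each $k\in G_0$ preserves $\Omega_x$ and has determinant $\pm1$, so $kP(x)^2k^T=P(x)^2$. The zoom $r^{E(x)}P(x)$ gives the tangent $Y_x\circ P(x)$, whose stabilizer $P(x)^{-1}G_0P(x)$ therefore consists of orthogonal matrices. Lemma~\ref{l:M}, applied to this zoom, gives $M_{x,r}M_{x,r}^T\to NN^T$. \qed

\medskip\noindent{\bf Proof of (c)$\Rightarrow$(b).}
Extend $E$ and $P$ by constants outside $U$. By the theorems of Lusin and Egorov, almost all of $U$ is covered by disjoint compact subsets $K_1,K_2,\dots$ on each of which $E$, $P$ and $x\mapsto S_x$ are continuous and the convergence in (c) is uniform. Here the functions $S_x$ carry the locally uniform topology. The continuous parameter causes no difficulty, since $r\mapsto M_{x,r}$ is continuous for local convergence in measure.

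We first work on one such set $K$. By compactness there are $1<\gamma<\Lambda$ and $C_1\geq1$ such that
\begin{equation}\label{e:scales}
\|A_s(z)^{-1}A_{s'}(z)\|\le C_1\max\big((s'/s)^\gamma,(s'/s)^\Lambda\big)\qquad(z\in K,\ s,s'>0).
\end{equation}
Put $\cB_s^R(z)=z+A_s(z)B_R$ and
\[
\theta_s(z,z')=\max\big(\|A_s(z)^{-1}A_s(z')\|,\ \|A_s(z')^{-1}A_s(z)\|\big).
\]
Note that $\theta_s(z,z')\le\theta_s(z,y)\,\theta_s(y,z')$.

\medskip\noindent{\bf Step 1: intersecting ellipsoids are comparable.}
We claim that for each $R$ there is $C(R)$ such that
\begin{equation}\label{e:comp}
z,z'\in K,\quad s\le1,\quad\cB^R_s(z)\cap\cB_s^R(z')\ne\emptyset\quad\Longrightarrow\quad\theta_s(z,z')\le C(R).
\end{equation}
Let $R'=C_1R+1$. The matrices $S_z(u)^{\pm1}$ are bounded on $K\times B_{R'}$. So there is $C_0\ge1$ such that the proportion of points $y\in\cB_t^{R'}(z)$ with $\theta_t(z,y)>C_0$ tends to $0$ with $t$, uniformly in $z\in K$. Put $C_2=2C_0^2$. Choose $t_0\le1$ such that this proportion is less than $\frac12(R'C_2^2)^{-d}$ for $t\le t_0$.

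Let $p\in\cB^R_s(z)\cap\cB^R_s(z')$, and suppose that $\theta_t(z,z')=C_2$ for some $t\in[s,t_0]$. By~(\ref{e:scales}), the ellipsoid $p+C_2^{-1}A_t(z)B_1$ lies in both $\cB_t^{R'}(z)$ and $\cB_t^{R'}(z')$. It fills a proportion at least $(R'C_2^2)^{-d}$ of each. Hence it contains a point $y$ with $\theta_t(z,y)\le C_0$ and $\theta_t(z',y)\le C_0$. This gives $\theta_t(z,z')\le C_0^2$, a contradiction.

So the continuous function $t\mapsto\theta_t(z,z')$ avoids the value $C_2$ on $[s,t_0]$. If $s$ is less than some $s_1\le t_0$ depending only on $K$ and $R$, then $z$ and $z'$ are so close that $\theta_{t_0}(z,z')<2\le C_2$. Hence $\theta_s(z,z')<C_2$. For $s\in[s_1,1]$, the bound follows from compactness. This proves~(\ref{e:comp}).

Together, (\ref{e:scales}) and (\ref{e:comp}) imply~(\ref{e:engulf}) on $K$ for every ball $B_R$. By Lemma~\ref{l:vitali}, almost every $x\in K$ satisfies
\begin{equation}\label{e:density}
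\mathbf 1_K(x+A_s(x)v)\to1\quad\text{locally in measure in $v$, as }s\to0 .
\end{equation}

\noindent{\bf Step 2: a field attached to $K$.}
We superpose, over all scales, moving averages with variable elliptic kernels like those of~\cite{PS}. For $0<s_0\le1$ let
\[
X_K(y)=\int_0^{s_0}\!\!\int_K s^{1/2}\,\frac{\psi\big(A_s(z)^{-1}(y-z)\big)}{|\det A_s(z)|^{1/2}}\,W(dz\,ds).
\]
Then $\EE|X_K(y)-X_K(y')|^2=\int_0^{s_0}sI_s(y,y')\,ds$, where
\[
I_s(y,y')=\int_K\big|\psi\big(A_s(z)^{-1}(y-z)\big)-\psi\big(A_s(z)^{-1}(y'-z)\big)\big|^2\frac{dz}{|\det A_s(z)|}.
\]
The set of $z\in K$ with $y\in\cB_s^1(z)$ has bounded mass for $dz/|\det A_s(z)|$. Indeed, if $z_0$ is one of its points, (\ref{e:comp}) shows that it lies in $y+A_s(z_0)B_{C(1)}$ and that the determinants on it are comparable. Thus $X_K$ is well defined, and
\begin{equation}\label{e:I}
I_s(y,y')\le C\min\Big(1,\sup_z|A_s(z)^{-1}(y-y')|^2\Big),
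\end{equation}
where $z$ ranges over the points of $K$ such that $\cB^1_s(z)$ contains $y$ or $y'$. Since $\|A_s(z)^{-1}\|\le Cs^{-\Lambda}$, (\ref{e:int}) shows that $X_K$ has a continuous version.

Fix $x\in K$ satisfying~(\ref{e:density}). Let $r\le1$, $u,u'\in B_R$, $y=x+A_r(x)u$ and $y'=x+A_r(x)u'$. With $s=rt$,
\begin{equation}\label{e:vario}
r^{-2}\,\EE|X_K(y)-X_K(y')|^2=\int_0^{s_0/r}t\,I_{rt}(y,y')\,dt .
\end{equation}
Let $z$ be as in~(\ref{e:I}) and $\tau=\max(r,s)$. The ellipsoids $\cB_\tau^{C_1}(z)$ and $\cB_\tau^{C_1R}(x)$ intersect, so $\theta_\tau(x,z)$ is bounded. By~(\ref{e:scales}), $\|A_s(z)^{-1}A_r(x)\|\le C\max(t^{-\gamma},t^{-\Lambda})$. So the integrand in~(\ref{e:vario}) is dominated by a constant times that of~(\ref{e:int}), with $h=|u-u'|$. By Kolmogorov's criterion, the rescaled Gaussian fields are tight.

Now fix $t$ and substitute $z=x+A_s(x)v$ in $I_s$. Put $w=P(x)^{-1}t^{-E(x)}P(x)u$, define $w'$ likewise from $u'$, and write $M=M_{x,s}(v)$. Then
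\[
I_{s}(y,y')=\int\mathbf 1_K(x+A_s(x)v)\,\big|\psi(M^{-1}(w-v))-\psi(M^{-1}(w'-v))\big|^2\frac{dv}{|\det M|}.
\]
By~(\ref{e:comp}), $M^{\pm1}$ and $v$ are bounded, uniformly in $r$, wherever the integrand is nonzero. Since $\psi$ is radial, the integrand depends on $M$ only through $MM^T$. By (c) and~(\ref{e:density}), as $r\to0$ the integral tends to
\[
\int\big|\psi\big(S_x(v)^{-1/2}(w-v)\big)-\psi\big(S_x(v)^{-1/2}(w'-v)\big)\big|^2\frac{dv}{\sqrt{\det S_x(v)}}.
\]
This is positive if $u\ne u'$, because the integrand is continuous and nonzero at $v=w$. By dominated convergence, (\ref{e:vario}) has a limit, which is positive for $u\ne u'$. A centered Gaussian field vanishing at $0$ is determined by its variogram. Hence $X_K$ has an unruled tangent at $x$ for the zoom $A_r(x)$, and so also for $r^{E(x)}=A_r(x)P(x)^{-1}$.

If instead $x\notin K$, small scales do not contribute near $x$, and $\EE|X_K(y)-X_K(y')|^2\le C|y-y'|^2$ there. As $\|r^{E(x)}\|=o(r)$, the rescaled increments of $X_K$ at $x$ tend to $0$ in law.

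\medskip\noindent{\bf Step 3: gluing.}
Take independent fields $X_j=X_{K_j}$. Each has compact support. Choose $s_0=s_0(j)$ so small that the support of $X_j$ is at distance at least some $d_j\in(0,1]$ from $K_1\cup\dots\cup K_{j-1}$. Choose $c_j>0$ with $c_j\EE\|X_j\|_\infty\le2^{-j}d_j$. Then $X=\sum c_jX_j$ converges uniformly, almost surely, to a continuous centered Gaussian field.

Let $x\in K_i$ satisfy~(\ref{e:density}). By Step 2, the term $j=i$ has an unruled tangent at $x$ and the terms $j<i$ are negligible. For fixed $R$ and small $r$, the set $x+r^{E(x)}B_R$ lies in $x+B_r$. A term with $j>i$ vanishes there unless $d_j\le r$. After division by $r$, the expected supremum of these terms is at most $\sum_{j:\,d_j\le r}2^{-j}$, which tends to $0$. So $X$ realizes $E$. \qed

\section{Proofs of Theorem~\ref{t:smooth} and Corollary~\ref{c:frame}}\label{s:p3}
In this section $A_r(y)=r^{E(y)}$. Then $M_{x,r}(0)=I$ and $\Gamma_r(x)[a]=\partial_aM_{x,r}(0)$.

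\begin{lemma}\label{l:TG}
Fix $x$. As $r\to0$, $T_r(x)$ converges if and only if $\Gamma_r(x)$ does. The limit $\Gamma$ of $\Gamma_r(x)$ then satisfies $[E,\Gamma[a]]=\Gamma[Ea]$ and $[\Gamma[a],E]=\lim T_r[a]$, where $E=E(x)$.
\end{lemma}
\begin{proof}
Let $h=r^Ea$. Differentiating $Er^E=r^EE$ in the direction $h$ gives
\[
T_r[a]=[\Gamma_r[a],E]+\partial_hE,
\]
and $\partial_hE\to0$. So convergence of $\Gamma_r$ implies that of $T_r$, with the stated limit.

Conversely, split the space of matrices into the generalized kernel of $\mathrm{ad}\,E$ and the invariant complement on which $\mathrm{ad}\,E$ is invertible. If $T_r$ converges, so does the second component of $\Gamma_r[a]$. By Duhamel's formula,
\[
\Gamma_r[a]=\int_0^{\log r}e^{-t\,\mathrm{ad}E}(\partial_hE)\,dt .
\]
So the first component is at most a constant times $|h|$ times a power of $|\log r|$, and it tends to $0$.

Finally, differentiating $(rs)^E=r^Es^E$ gives $\Gamma_{rs}[a]=s^{-E}\Gamma_r[s^Ea]s^E+\Gamma_s[r^Ea]$. Let $r\to0$, then differentiate at $s=1$ to get $[E,\Gamma[a]]=\Gamma[Ea]$.
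\end{proof}

We pass from convergence in measure to uniform convergence by Taylor expansion. Near a fixed $x$, Duhamel's formula bounds the $k$-th derivatives of $y\mapsto r^{\pm E(y)}$ by $C_kr^{-c}$ for $r\le1$, with $c$ \emph{independent of $k$}. Also $\|r^{E(x)}\|=o(r)$. Hence, on bounded sets, the $k$-th derivatives of
\begin{equation}\label{e:two}
u\mapsto M_{x,r}(u)\qquad\text{and}\qquad w\mapsto\Gamma_r(x+rw)
\end{equation}
are $O(r^{k-3c})$. Both functions thus differ from their Taylor polynomials at $0$, of a fixed degree larger than $3c$, by $o(1)$ locally uniformly. We also use the following consequence of finite dimensionality. If polynomials of fixed degree are bounded (resp.\ convergent) in measure on a ball, then their coefficients are bounded (resp.\ convergent).

\medskip\noindent{\bf Necessity.}
Let $X$ realize $E$, and let $x$ satisfy the conclusion of Lemma~\ref{l:M} for the exponent $E(x)$. Let $Q_r$ be the Taylor polynomial of $M_{x,r}$. Then $\mathrm{dist}(N^{-1}Q_r,G_0)\to0$ locally in measure. So the coefficients of $Q_r$ are bounded, and every limit point $Q$ satisfies $N(u)^{-1}Q(u)\in G_0$ for all $u$.

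The polynomial $N^{-1}Q$ is bounded, hence constant, and it equals $I$ at $0$. Thus $Q_r\to N$. Taking linear terms gives $\Gamma_r(x)[a]\to\partial_aN(0)=L_a$. This is the formula for the product, and $T_r(x)$ converges by Lemma~\ref{l:TG}.

\medskip\noindent{\bf Sufficiency.}
By Lemma~\ref{l:TG}, $\Gamma_r(y)$ has a limit $\Gamma(y)$ almost everywhere. By Egorov's theorem, almost every $x$ is a Euclidean density point of a compact set containing $x$ on which the convergence is uniform. On that set $\Gamma$ is continuous. For such $x$, the second function in~(\ref{e:two}) tends to the constant $\Gamma(x)$ in measure on $B_1$. By Taylor approximation,
\begin{equation}\label{e:unif}
\sup_{|y-x|\le r}\|\Gamma_r(y)-\Gamma(x)\|\to0 .
\end{equation}
Fix $u$. For $0\le t\le1$ put $y_t=x+t\,r^{E(x)}u$ and $q_r(t)=M_{x,r}(tu)^{-1}$. Since $r^{E(x)}u=r^{E(y_t)}q_r(t)u$, we have
\[
q_r'=-\Gamma_r(y_t)[q_ru]\,q_r,\qquad q_r(0)=I .
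\]
For small $r$ we have $|y_t-x|\le r$. By~(\ref{e:unif}), the coefficients converge uniformly to those of
\[
q'=-\Gamma(x)[qu]\,q,\qquad q(0)=I .
\]

This last equation has a global solution. Indeed, by Lemma~\ref{l:TG}, $\Gamma(x)$ satisfies the second identity in~(\ref{e:product}), hence~(\ref{e:graded}). So the equation $p'=-\Gamma(x)[p]\,p$ for $p=qu$ is triangular, and its solution is polynomial in $t$. Then $q$ solves a linear equation. In particular $q(1)$ is invertible and continuous in $u$.

By continuous dependence on the coefficients, $M_{x,r}(u)\to q(1)^{-1}$ for every $u$. So condition (c) of Theorem~\ref{t:measurable} holds with $P=I$, and $E$ is realizable. \qed

\medskip\noindent{\bf Proof of Corollary~\ref{c:frame}.}
Differentiating $Ee_j=\lambda_je_j$ along $e_i$ gives
\[
T_r[e_i]\,e_j=r^{\lambda_i}(\partial_{e_i}\lambda_j)\,e_j+\sum_k(\lambda_j-\lambda_k)\,c_{ij}^k\,r^{\lambda_i+\lambda_j-\lambda_k}\,e_k .
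\]
This converges exactly when $c_{ij}^k=0$ for all $k$ with $\lambda_k>\lambda_i+\lambda_j$. The set where this inequality holds is open, so vanishing almost everywhere on it means vanishing everywhere on it. The limit is then $-\lambda_i\sum_{k:\,\lambda_k=\lambda_i+\lambda_j}c_{ij}^ke_k$. By Lemma~\ref{l:TG} and~(\ref{e:graded}), it also equals $[L_{e_i},E]e_j=-\lambda_iL_{e_i}e_j$. \qed

\end{document}
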